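\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\T}{^{\top}}
\newcommand{\kf}{^{\mathrm{kf}}}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}
\allowdisplaybreaks

\title{Exponential and robust stability of\\ minimum variance constrained estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the full information and moving horizon estimators that Mishra, Chowdhary and Mehta derived from minimum variance duality for linear systems with convex state constraints. These estimators were known to converge, without a rate, for observable noise-free systems under restrictions on the covariances. We prove that both converge for detectable systems, provided that the noise model excites the modes on the unit circle. The moving horizon estimator is exponentially stable for all invariant constraint sets and all long horizons if and only if the Kalman filter is exponentially stable. For a system with observability index $n$, it is then robustly exponentially stable for every horizon $N\ge n-1$. Its mean squared error is at most that of the Kalman filter plus a term exponentially small in $N$. Examples show that the threshold $n-1$ is sharp, and that without observability robustness can fail for every horizon.
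\end{abstract}

\section{Introduction}

The state of a physical process is often known to lie in a convex set, and the Kalman filter (KF) does not keep its estimates in that set. Full information and moving horizon estimators enforce the constraint by solving an optimization problem at each time. A moving horizon estimator also feeds its constrained estimate back as the prior of a later problem. Its error dynamics is therefore nonlinear, and stability does not follow directly from that of the KF.

Most of the available theory concerns the minimum energy formulation, in which a state trajectory is fitted to the data. Nominal stability for constrained linear systems is proved in \cite{RRL}, and a design with a pre-estimating observer is given in \cite{SJ}. Robust exponential stability under detectability, for suitable costs and long horizons, is established in \cite{Schiller,Hu}. The robustness proofs compare the optimal cost with the cost of the true trajectory, and they need uniform bounds on the weight of the prior.

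Mishra, Chowdhary and Mehta \cite{MCM} used minimum variance duality instead; see \cite{KM} for a comparison of the two dualities. In their constrained full information estimator (CFIE) and constrained moving horizon estimator (CMHE), the decision variables are the weights given to the measurements. For a noise-free system with observability index $n$, they show that CMHE converges if the horizon satisfies $N\ge n$ and the process noise covariance satisfies $Q\succ0$. Their result for CFIE requires either that $Q$ dominate the prior covariance or that a data-dependent Lyapunov inequality hold at every step. To our knowledge, these remain the best stability results for the two estimators. The minimum energy theory does not apply to them, because no trajectory is optimized and because the covariance propagated by CMHE can grow without bound under bounded noise.

Two other lines of work are close to ours. Gupta and Hauser \cite{GH} show that, for linear equality constraints, restricting the Kalman gain amounts to a Euclidean projection of the estimate; they treat inequality constraints numerically. Related formulas appear in \cite{Teixeira} and, for a norm constraint, in \cite{Zanetti}. Lemma~\ref{l:closed} below carries this observation over to a window of data and a general convex set. For the unconstrained KF, exponential stability under detectability and stabilizability is proved in \cite{AM}, from which we take the idea that a bounded cost forces exponential decay. The role of modes on the unit circle is classical for the Riccati equation \cite{dSGG}. Rawlings, Quah and M\"uller \cite{RQM} recently characterized asymptotic stability of the KF, and they note that it is exponential when there are no unexcited modes on the unit circle. We claim no novelty for statements about the KF alone.

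In this paper, the estimators of \cite{MCM} are analyzed without modification. The contributions are the following.
\begin{itemize}
\item Theorem~\ref{t:fie} proves convergence of CFIE for detectable systems whose unit circle modes are excited by $Q$. Neither side condition of \cite{MCM} is needed.
\item Theorem~\ref{t:mhe} shows that the same hypotheses are necessary and sufficient for CMHE to be exponentially stable for all constraint sets and all long horizons.
\item Theorem~\ref{t:robust} proves robust exponential stability of CMHE for observable systems and all $N\ge n-1$, with constants independent of $N$ and of the constraint set. Examples~\ref{x:short} and~\ref{x:detect} show that neither the horizon nor observability can be relaxed.
\item Theorem~\ref{t:mse} bounds the actual mean squared error of CMHE, uniformly in time, by that of the KF plus an exponentially small term.
\end{itemize}

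The model is stated in \S\ref{s:problem} and the estimators are described in \S\ref{s:est}. The theorems are in \S\ref{s:main}, the examples in \S\ref{s:ex}, and open questions in \S\ref{s:concl}. Appendices~\ref{a:est} and~\ref{a:main} contain the proofs.

We write $|\cdot|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix, and $|v|_M^2=v\T Mv$. The operator $\col$ stacks its arguments vertically. The Euclidean projection onto a closed convex set $\X$ is $\pi_\X$.

\section{Problem statement}\label{s:problem}

The system is
\begin{equation}\label{e:sys}
x_{t+1}=Ax_t+w_t,\qquad y_t=Cx_t+\varsigma_t,
\end{equation}
with $x_t\in\R^d$ and $y_t\in\R^q$. The estimators are designed with a prior mean $\hat x_0^-$ and matrices $\Sigma_0^-\succ0$, $Q\succeq0$, $R\succ0$. The initial error is $e_0^-=x_0-\hat x_0^-$.

Unless stated otherwise, $w$ and $\varsigma$ are arbitrary sequences. The \emph{nominal} system has $w=0$ and $\varsigma=0$. In the \emph{stochastic setting}, $x_0$ and all $w_t,\varsigma_t$ are independent, $x_0$ has mean $\hat x_0^-$ and covariance $\Sigma_0^-$, and $(w_t)$ and $(\varsigma_t)$ are i.i.d.\ with zero means and covariances $Q$ and $R$.

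Let $\U$ be the unobservable subspace of $(A,C)$, and let $n$ be the least positive integer with $\U=\bigcap_{i=0}^{n-1}\ker CA^i$. For an observable pair, $n$ is the observability index.

\begin{assumption}\label{as:X}
The set $\X\subseteq\R^d$ is closed and convex, $A\X\subseteq\X$, and $\X$ contains $\hat x_0^-$ and every $x_t$.
\end{assumption}

\begin{assumption}\label{as:Q}
$\rank\,[\,A-\mu I\ \ Q\,]=d$ for every complex $\mu$ with $|\mu|=1$.
\end{assumption}

Assumption~\ref{as:X} is the setting of \cite{MCM} and is in force throughout. Assumption~\ref{as:Q} holds if $Q\succ0$, if $(A,Q^{1/2})$ is stabilizable, or if $A$ has no eigenvalue on the unit circle.

The letter $c$ denotes a positive constant that may change from line to line. All constants in the theorems and their proofs depend only on $(A,C,Q,R,\Sigma_0^-)$ and, in Theorem~\ref{t:mse}(b), on the noise laws. They never depend on $t$, $N$, $\X$ or the data.

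\section{Minimum variance estimators}\label{s:est}

\subsection{Unconstrained estimator}

Fix a window $y_\tau,\dots,y_t$, put $k=t-\tau$, and let $(\bar x,\Pi)$ be a prior mean and covariance for $x_\tau$. Weights $\alpha=\col(\alpha_i)_{i=0}^k$, with $\alpha_i\in\R^{q\times d}$, drive the dual process
\begin{equation}\label{e:dual}
z_i=u_i+C\T\alpha_i,\qquad u_0=I,\qquad u_{i+1}=A\T z_i ,
\end{equation}
so that
\begin{equation}\label{e:z}
z_k\T=A^k+\sum_{i=0}^k\alpha_i\T CA^{k-i}.
\end{equation}
Let $\nu=\col(y_{t-i}-CA^{k-i}\bar x)_{i=0}^k$. The estimate and the cost matrix associated with $\alpha$ are
\begin{align}
\hat x(\alpha)&=A^k\bar x-\alpha\T\nu=z_k\T\bar x-\sum_{i=0}^k\alpha_i\T y_{t-i},\notag\\
S_k(\alpha;\Pi)&=z_k\T\Pi z_k+\sum_{i=0}^{k-1}z_i\T Qz_i+\sum_{i=0}^k\alpha_i\T R\alpha_i .\notag
\end{align}
Summation by parts, as in the proof of \cite[Lemma~1]{MCM}, gives
\begin{equation}\label{e:path}
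x_t-\hat x(\alpha)=z_k\T(x_\tau-\bar x)+\sum_{i=0}^{k-1}z_i\T w_{t-i-1}+\sum_{i=0}^k\alpha_i\T\varsigma_{t-i}.
\end{equation}
This identity is algebraic, so it also holds for weights that depend on the data.

We use the following standard facts of linear estimation \cite{KSH}. Let $H\succ0$ be the covariance of $\nu$ computed from $\Pi,Q,R$. Let $(\tilde x,\tilde\Sigma)$ be the output of the Kalman recursion run over the window from $(\bar x,\Pi)$, with gains $K_\tau,\dots,K_t$. Then $\tilde x=\hat x(\tilde\alpha)$ for the \emph{Kalman weights}, which are generated by the feedback $\tilde\alpha_i=-K_{t-i}\T u_i$, and
\begin{equation}\label{e:square}
S_k(\alpha;\Pi)=\tilde\Sigma+(\alpha-\tilde\alpha)\T H(\alpha-\tilde\alpha).
\end{equation}
The number $J=\nu\T H^{-1}\nu$ is the sum of the squared innovations over the window, each normalized by its covariance. It also has the usual least squares interpretation.

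\begin{lemma}\label{l:ls}
There is a trajectory of \eqref{e:sys} on the window that produces the outputs $y_\tau,\dots,y_t$, ends at $\tilde x$, and has noises $Q^{1/2}b^w_s$ and $R^{1/2}b^\varsigma_s$ with $\sum_s|b^w_s|^2+\sum_s|b_s^\varsigma|^2\le J$.
\end{lemma}

By ``the KF'' we mean the case $\tau=0$, $(\bar x,\Pi)=(\hat x_0^-,\Sigma_0^-)$. Its estimate, error and covariance are $\hat x\kf_t$, $e\kf_t=x_t-\hat x\kf_t$ and $P_t$.

\subsection{Constrained estimator}

At time $t$, the CFIE of \cite{MCM} solves
\begin{equation}\label{e:cfie}
\min_\alpha\ \tr S_t(\alpha;\Sigma_0^-)\quad\text{subject to}\quad
z_j\T\hat x_0^--\sum_{i=0}^j\alpha_i\T y_{j-i}\in\X,\quad \min(n,t)\le j\le t,
\end{equation}
and returns the constrained expression with $j=t$.

For CMHE, fix a horizon $N\ge0$ and write $m=N+1$. If $t\le N$, the window starts at $\tau=0$ with prior $(\hat x_0^-,\Sigma_0^-)$; this is the first of the two start-up rules in \cite{MCM}. If $t\ge m$, it starts at $\tau=t-N$ with prior
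\[
(\bar x,\Pi)=(A\hat x_{t-m},\,A\Sigma_{t-m}A\T+Q).
\]
CMHE solves
\begin{equation}\label{e:cmhe}
\min_\alpha\ \tr S_k(\alpha;\Pi)\quad\text{subject to}\quad \hat x(\alpha)\in\X,
\end{equation}
and returns $\hat x_t=\hat x(\alpha)$ and $\Sigma_t=S_k(\alpha;\Pi)$ at the minimizer. Both problems are strongly convex and $\alpha=0$ is feasible, so each has a unique solution.

Write $\tilde x_t,\tilde\Sigma_t,J_t$ for the unconstrained quantities of the CMHE window at time $t$, and put
\[
e_t=x_t-\hat x_t,\qquad \tilde e_t=x_t-\tilde x_t,\qquad \delta_t=\hat x_t-\tilde x_t .
\]
A quotient with denominator $J_t=0$ is read as zero.

\begin{lemma}\label{l:closed}
CMHE is given by
\begin{equation}\label{e:closed}
\hat x_t=\pi_\X(\tilde x_t),\qquad \Sigma_t=\tilde\Sigma_t+\frac{\delta_t\delta_t\T}{J_t}.
\end{equation}
Moreover, $|e_t|^2+|\delta_t|^2\le|\tilde e_t|^2$, and $\delta_t=0$ if $J_t=0$.
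\end{lemma}

One step of CMHE thus consists of at most $N+1$ Kalman updates and one projection in $\R^d$. The next lemma joins successive windows into a single dual trajectory. We set $w_{-1}=e_0^-$, and take all other signals, including $e_t$, to be zero at negative times.

\begin{lemma}\label{l:ext}
The Kalman weights of the CMHE window at time $t$ extend to weights $\alpha_0,\dots,\alpha_t$ with $S_t(\alpha;\Sigma_0^-)=\tilde\Sigma_t$. In particular, $\Sigma_t\succeq\tilde\Sigma_t\succeq P_t$. With $z_i=0$ and $\alpha_i=0$ for $i>t$, these \emph{extended weights} satisfy, for every $j\ge1$,
\begin{equation}\label{e:multi}
\tilde e_t=z_{jm-1}\T Ae_{t-jm}+\sum_{i=0}^{jm-1}\big(z_i\T w_{t-i-1}+\alpha_i\T\varsigma_{t-i}\big).
\end{equation}
\end{lemma}

Lemmas~\ref{l:ls}--\ref{l:ext} are proved in Appendix~\ref{a:est}.

\section{Main results}\label{s:main}

We use three notions of stability, in increasing order of strength. The first already implies asymptotic stability in the sense of \cite{RRL,MCM}.

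\begin{definition}
Consider an estimator with error $e_t$, and constants $c>0$ and $\lambda\in(0,1)$. The estimator is an \emph{asymptotically stable observer} if, for the nominal system, $|e_t|\le c|e_0^-|$ for all $t$ and $e_t\to0$. It is an \emph{exponentially stable observer} if, for the nominal system, $|e_t|\le c\lambda^t|e_0^-|$ for all $t$. It is \emph{robustly exponentially stable} if, for all disturbances compatible with Assumption~\ref{as:X} and all $t$,
\begin{equation}\label{e:rges}
|e_t|\le c\Big(\lambda^t|e_0^-|+\sum_{s=0}^{t-1}\lambda^{t-1-s}|w_s|+\sum_{s=0}^t\lambda^{t-s}|\varsigma_s|\Big).
\end{equation}
\end{definition}

We begin with the full information estimator.

\begin{theorem}\label{t:fie}
If $(A,C)$ is detectable and Assumption~\ref{as:Q} holds, then CFIE is an asymptotically stable observer.
\end{theorem}

\begin{remark}
Theorem~1 of \cite{MCM} assumes observability and one of two conditions. The first, $Q\succeq\Sigma_0^-$, implies Assumption~\ref{as:Q}. The second is a Lyapunov inequality that must be checked against the data at every step, and it is now needed only when Assumption~\ref{as:Q} fails. Example~\ref{x:fie} shows that some hypothesis is required in that case. Detectability cannot be weakened, since for $\X=\R^d$ and $e_0^-\in\U$ the nominal error is $A^te_0^-$.
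\end{remark}

For the moving horizon estimator there is a characterization.

\begin{theorem}\label{t:mhe}
The following statements are equivalent.
\begin{enumerate}
\item[(i)] $(A,C)$ is detectable and Assumption~\ref{as:Q} holds.
\item[(ii)] The KF is an exponentially stable observer.
\item[(iii)] There exist $N_0$, $c$ and $\lambda$ such that CMHE is an exponentially stable observer with constants $c,\lambda$ for every $N\ge N_0$ and every $\X$ satisfying Assumption~\ref{as:X}.
\end{enumerate}
\end{theorem}

For observable systems, a window of $n$ measurements suffices and arbitrary disturbances are allowed.

\begin{theorem}\label{t:robust}
Let $(A,C)$ be observable and let Assumption~\ref{as:Q} hold. There exist $c$ and $\lambda$ such that CMHE satisfies \eqref{e:rges} for every $N\ge n-1$ and every $\X$ satisfying Assumption~\ref{as:X}.
\end{theorem}

\begin{remark}
Theorem~2 of \cite{MCM} gives nominal convergence, without a rate, for observable systems with $Q\succ0$ and $N\ge n$. Its proof rests on a bound for $\Sigma_t$. That bound fails under bounded noise even for scalar observable systems, as the first coordinate in the first phase of Example~\ref{x:detect} shows. Our proof of Theorem~\ref{t:robust} uses $\tilde\Sigma_t$, which stays bounded. For detectable systems $\tilde\Sigma_t$ need not be bounded either, and the proof of Theorem~\ref{t:mhe} controls the product $J_{t+m}\tr\Sigma_t$ instead.
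\end{remark}

The constrained weights depend on the measurements, so the optimal cost is in general different from the mean squared error. The argument for \cite[Theorem~3]{MCM} concerns the optimal cost of CFIE. The next result concerns the error of CMHE itself.

\begin{theorem}\label{t:mse}
Consider the stochastic setting under Assumption~\ref{as:Q}, and suppose that either
\begin{enumerate}
\item[(a)] $(A,C)$ is observable, or
\item[(b)] $(A,C)$ is detectable, $w_t$ and $\varsigma_t$ have finite sixth moments, and $\varsigma_t$ has a bounded density.
\end{enumerate}
There exist $c$, $\lambda\in(0,1)$ and $N_1$, with $N_1=n-1$ in case (a), such that for all $N\ge N_1$ and all $t$,
\begin{align}
\EE\,|\hat x_t-\pi_\X(\hat x\kf_t)|^2&\le c\lambda^{2N},\label{e:close}\\
\EE\,|x_t-\hat x_t|^2&\le\tr P_t-\EE\big[\dist(\hat x_t\kf,\X)^2\big]+c\lambda^N.\label{e:mse}
\end{align}
\end{theorem}

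The four theorems are proved in Appendix~\ref{a:main}.

\section{Examples}\label{s:ex}

The examples show that the hypotheses above are needed. They are verified exactly. In this section, superscripts on vectors denote coordinates.

\begin{example}[Divergence for $N=n-2$]\label{x:short}
Fix any $N\ge0$. Let $x=(x^0,\dots,x^m)$ and $p=x^0+x^1$. Define $A$ and $C$ by
\[
p\mapsto 2p,\qquad (x^1,\dots,x^m)\mapsto(x^2,\dots,x^m,3^mx^1),\qquad Cx=p+x^1 .
\]
The eigenvalues of $A$ are $2$ and the $m$th roots of $3^m$. They are simple, and $C$ annihilates no eigenvector. Hence $(A,C)$ is observable with $n=N+2$.

Let $\X=\{(s,0,\dots,0):s\ge0\}$. Let $v$ be the vector with $p=0$ and $v^j=5\cdot2^{j-1}$ for $1\le j\le m$, so that $A^mv=3^mv$. Take $Q=I$, $R=1$, $\Sigma_0^-=I+vv\T$, $\hat x_0^-=0$ and $x_0=(\varepsilon,0,\dots,0)$ with any $\varepsilon>0$. We claim that, for the nominal system,
\[
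\hat x_t=0,\quad\text{and hence}\quad|e_t|=2^t\varepsilon,\qquad t=N,\ N+m,\ N+2m,\dots
\]

Let $G_t=S_t(0;\Sigma_0^-)$. The variance of $p$ under $G_t$ is $(8\cdot4^t-2)/3\le4^{t+1}$. Suppose that $\tau$ is a multiple of $m$ and that the window ending at $t=\tau+N$ has prior $(0,\Pi)$ with $9^\tau vv\T\preceq\Pi\preceq G_\tau$. This holds for $\tau=0$.

With $b=\col(3^\tau CA^{N-i}v)_{i=0}^N$, we have $H\succeq bb\T$ and $\nu=(\varepsilon/5)(2/3)^\tau b$. Thus $0<J_t\le\varepsilon^2/25$. The Cauchy--Schwarz inequality and \eqref{e:square} give
\begin{equation}\label{e:ol}
\tilde\Sigma_t+\tilde x_t\tilde x_t\T/J_t\preceq\tilde\Sigma_t+\tilde\alpha\T H\tilde\alpha=S_N(0;\Pi)\preceq G_t .
\end{equation}
So the value $\tilde p$ of $p$ at $\tilde x_t$ satisfies $|\tilde p|\le2^{t+1}\sqrt{J_t}$. Lemma~\ref{l:ls} gives $|y_t-C\tilde x_t|\le\sqrt{J_t}$. Therefore
\[
\tilde x_t^0=2\tilde p-C\tilde x_t\le(2^{t+2}+1)\sqrt{J_t}-2^t\varepsilon\le0 ,
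\]
and $\hat x_t=0$ by Lemma~\ref{l:closed}. Now \eqref{e:ol} says that $\Sigma_t\preceq G_t$. The optimal weights satisfy $\alpha\T\nu=0$, so $z_N\T v=A^Nv$ by \eqref{e:z}, and $\Sigma_t\succeq9^\tau A^Nv(A^Nv)\T$. The prior at $\tau+m$ therefore satisfies the induction hypothesis, which proves the claim.
\end{example}

\begin{example}[A detectable system for which no horizon is robust]\label{x:detect}
Let $A=\operatorname{diag}(2,\frac12)$, $C=[1\ \ 0]$, $Q=0$, $R=1$, $\Sigma_0^-=I$, and
\[
\X=\{x: x^1\ge1,\ x^2\ge0,\ x^1+2x^2\ge2\},\qquad \hat x_0^-=(1,\tfrac12).
\]
Statement (i) of Theorem~\ref{t:mhe} holds. Keep the state at $(2,0)$ by taking $w_t=(-2,0)$. For any $N$, we show that measurement noise bounded by $5\cdot2^m+2$ can produce arbitrarily large errors.

We follow the times $0,m,2m,\dots$ At such a time $t$, let $\hat x$ be the estimate and $a(1,\kappa)$ the first column of $\Sigma_t$. The choice $y_0=1$ gives $\hat x=(1,\frac12)$, $a=\frac12$ and $\kappa=0$. Put $r=(\sum_{j=1}^m4^j)^{-1}$. Given $s\ne0$, choose the next measurements as $y_{t+j}=2^j(\hat x^1+s(1+r/a))$ for $1\le j\le m$. They act as one measurement of $x_t^1$ with variance $r$, so $J_{t+m}=s^2(a+r)/a^2$. By \eqref{e:closed}, at time $t+m$,
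\begin{equation}\label{e:map}
\tilde x=A^m\big(\hat x+s(1,\kappa)\big),\qquad
a^+(1,\kappa^+)=\frac{ar}{a+r}(4^m,\kappa)+\frac{a^2\delta^1}{s^2(a+r)}\,\delta,
\end{equation}
where $\delta=\pi_\X(\tilde x)-\tilde x$.

In a first phase, take $s=-1$ repeatedly. If $\kappa\in[0,\frac12]$, then $\tilde x=(0,2^{-m}(\frac12-\kappa))$ projects onto the vertex $(1,\frac12)$, with $\delta^1=1$ and $\delta^2\in[0,\frac12]$. Hence $\kappa^+\in[0,\frac12]$ and $a^+=a(a+4^mr)/(a+r)$. So $a\to\infty$ as this phase is prolonged.

Fix $0<\varepsilon\le2^{-m-4}$ and append three windows. The limits below refer to the length of the first phase.
\begin{enumerate}
\item Take $s=\frac54 2^{-m}-1$. Then $\tilde x^1=\frac54$ and $\tilde x^2\in[0,\frac14]$, so $\delta=\gamma(1,2)$ with $\gamma\in[0.05,0.15]$. The new estimate has $\hat x^1\in[1.3,1.4]$ and $\hat x^2\le0.35$. By \eqref{e:map}, $a\to\infty$ and $\kappa\to2$.
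\item Take $s=(2-\varepsilon)2^{-m}-\hat x^1\in[-1.4,-0.3]$. Then $\tilde x^1=2-\varepsilon$ and eventually $\tilde x^2\le-2^{-m-3}$. The projection is the vertex $(2,0)$, with $\delta=(\varepsilon,-\tilde x^2)$. By \eqref{e:map}, $a\to\infty$ and eventually $\kappa\ge2^{-m-4}/\varepsilon$.
\item Take $s=1$. Then $\tilde x=(3\cdot2^m,2^{-m}\kappa)\in\X$, and the error is at least $2^{-2m-4}/\varepsilon$.
\end{enumerate}
At the start of each window, $|\hat x^1|\le2$, $|s|\le1.4$ and $r/a\le\frac12$. The noise therefore obeys the stated bound, while $\varepsilon$ is arbitrarily small.
\end{example}

\begin{example}[CFIE with an unexcited mode on the unit circle]\label{x:fie}
Let $A=\operatorname{diag}(1,0)$, $C=[1\ \ 1]$, $Q=0$, $R=1$ and $\Sigma_0^-=\left[\begin{smallmatrix}1&-2\\-2&5\end{smallmatrix}\right]$. The pair is observable with $n=2$, and the KF is asymptotically stable by \cite[Proposition~1]{RQM}. Take the nominal system with $\X=\{x:x^1\ge0\}$, $x_0=0$ and $\hat x_0^-=(0,1)$.

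Let $t\ge2$, and let $a_i$ be the first entry of $\alpha_i$. Problem \eqref{e:cfie} separates over the columns of $\alpha$. For the first column it minimizes
\[
\sum_{i<t}a_i^2+2a_t^2+\Big(1+\sum_{i<t}a_i-a_t\Big)^2\quad\text{subject to}\quad a_2,\dots,a_t\ge0 ,
\]
and the first coordinate of the estimate is $a_t$. The optimality conditions hold at $a_0=a_1=-\frac27$, $a_t=\frac17$ and $a_i=0$ otherwise. The error of CFIE is thus at least $\frac17$ for all $t\ge2$.
\end{example}

\section{Conclusions and directions for future research}\label{s:concl}

For long horizons, the minimum variance CMHE is exponentially stable under exactly the conditions that the KF needs. Under observability it is also robust as soon as its window holds $n$ measurements, and one fewer can cause divergence. Without observability, worst-case robustness can fail for every horizon, although the mean squared error under nondegenerate noise is still at most that of the KF up to an exponentially small term.

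Several questions remain. Theorem~\ref{t:fie} gives no rate and does not treat noise, because the intermediate constraints in \eqref{e:cfie} prevent a formula such as \eqref{e:closed}. We have not determined the least $N_0$ in Theorem~\ref{t:mhe}. We also do not know whether the density and moment conditions in Theorem~\ref{t:mse}(b) are needed.

\appendix

\section{Proofs of \S\ref{s:est}}\label{a:est}

\begin{proof}[Proof of Lemma~\ref{l:ls}]
Parametrize trajectories on the window by $x_\tau=\bar x+\Pi^{1/2}b^x$, $w_s=Q^{1/2}b_s^w$ and $\varsigma_s=R^{1/2}b_s^\varsigma$, and stack the parameters in a vector $b$. The residual vector and the final state are $Mb$ and $A^k\bar x+M'b$ for certain matrices $M,M'$. In these terms $H=MM\T$ and $\tilde x=A^k\bar x+M'M\T H^{-1}\nu$. The choice $b=M\T H^{-1}\nu$ gives $Mb=\nu$, final state $\tilde x$, and $|b|^2=J$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:closed}]
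If $J_t=0$, then $\nu=0$. All weights give the estimate $A^k\bar x\in\X$, so $\tilde\alpha$ is optimal and $\delta_t=0$.

Let $J_t>0$ and $\beta=\alpha-\tilde\alpha$. Then $\hat x(\alpha)=\tilde x_t+\delta$ with $\delta=-\beta\T\nu$. For a prescribed $\delta$, the Cauchy--Schwarz inequality applied to each column of $\beta$ gives $\tr(\beta\T H\beta)\ge|\delta|^2/J_t$, with equality exactly for $\beta=-H^{-1}\nu\delta\T/J_t$. By \eqref{e:square}, problem \eqref{e:cmhe} reduces to minimizing $|\delta|$ subject to $\tilde x_t+\delta\in\X$, and at the optimum $\beta\T H\beta=\delta_t\delta_t\T/J_t$. This proves \eqref{e:closed}.

Since $x_t\in\X$, the projection satisfies $\delta_t\T e_t\ge0$. The stated inequality follows from $\tilde e_t=e_t+\delta_t$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:ext}]
We extend both the Kalman weights and the optimal weights of each window, by induction on $t$. For $t\le N$ nothing is added. For $t\ge m$, let $\beta_0,\dots,\beta_{t-m}$ be the extended optimal weights at time $t-m$, with dual states $z_j^\beta$. Given window weights $\alpha_0,\dots,\alpha_N$, set $\alpha_{m+j}=\beta_jA\T z_N$. Then \eqref{e:dual} gives $z_{m+j}=z_j^\beta A\T z_N$, and so
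\[
S_t(\alpha;\Sigma_0^-)=S_N\big(\alpha;AS_{t-m}(\beta;\Sigma_0^-)A\T+Q\big)=S_N(\alpha;A\Sigma_{t-m}A\T+Q).
\]
This equals $\tilde\Sigma_t$ for the Kalman weights and $\Sigma_t$ for the optimal weights. Equation \eqref{e:square} on the window $[0,t]$ gives $\tilde\Sigma_t\succeq P_t$.

The prior error in \eqref{e:path} is $Ae_{\tau-1}+w_{\tau-1}$, also for $\tau=0$ by our conventions. Substituting \eqref{e:path} successively for $e_{t-m},e_{t-2m},\dots$ yields \eqref{e:multi}.
\end{proof}

\section{Proofs of \S\ref{s:main}}\label{a:main}

For weights $\alpha_0,\dots,\alpha_t$ and $0\le i\le t$, define the tail energy and the tail cost by
\[
E_i=\sum_{j=i}^t\big(|z_j|^2+|\alpha_j|^2\big),\qquad
T_i=\tr\Big(z_t\T\Sigma_0^-z_t+\sum_{j=i}^{t-1}z_j\T Qz_j+\sum_{j=i}^t\alpha_j\T R\alpha_j\Big).
\]
Put $E_i=0$ for $i>t$.

\begin{lemma}\label{l:coercive}
Under Assumption~\ref{as:Q}, all weights satisfy $E_i\le c(|u_i|^2+T_i)$ for $0\le i\le t$.
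\end{lemma}

\begin{proof}
By Assumption~\ref{as:Q} and compactness of the unit circle,
\[
|v|^2\le c\big(|(\mu I-A\T)v|^2+|Q^{1/2}v|^2\big)\qquad\text{for all }|\mu|=1,\ v\in\mathbb{C}^d.
\]
Replace $z_j$ by zero outside $i\le j\le t$, and apply this inequality to the columns of the Fourier transform of $(z_j)$. Parseval's identity gives
\[
\sum_j|z_j|^2\le c\sum_{j\in\mathbb{Z}}\big(|z_{j+1}-A\T z_j|^2+|Q^{1/2}z_j|^2\big).
\]
The difference $z_{j+1}-A\T z_j$ equals $u_i+C\T\alpha_i$ for $j=i-1$, $C\T\alpha_{j+1}$ for $i\le j<t$, and $-A\T z_t$ for $j=t$. It vanishes otherwise. The claim follows from $R\succ0$ and $\Sigma_0^-\succ0$.
\end{proof}

\begin{lemma}\label{l:decay}
Let $(A,C)$ be detectable and let Assumption~\ref{as:Q} hold. There is $\theta\in(0,1)$ with the following properties.
\begin{enumerate}
\item[(a)] $P_t\preceq cI$, and the weights of the KF at time $t$ satisfy $E_i\le c\theta^i$ for all $i$.
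\item[(b)] If $(A,C)$ is observable and $N\ge n-1$, the extended weights of Lemma~\ref{l:ext} satisfy $E_i\le c\theta^{\min(i,m)}$ for all $i$.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider the extended weights at time $t$. Let $\Pi_s$, $\tau\le s\le t$, be the filtered covariances of the Kalman recursion in the window. Fix $i\le k$. By the feedback form of the Kalman weights, $(\alpha_j)_{j\ge i}$ consists of the extended weights of the same recursion stopped at time $t-i$, multiplied on the right by $u_i$. The computation in the proof of Lemma~\ref{l:ext} therefore gives $T_i=\tr(u_i\T\Pi_{t-i}u_i)$.

Suppose that $\Pi_{t-i}\preceq cI$ for $0\le i\le l$. Lemma~\ref{l:coercive} gives $E_0\le c$ and, for $1\le i\le l$,
\[
E_i\le c|u_i|^2\le c|z_{i-1}|^2\le c(E_{i-1}-E_i).
\]
Thus $E_i\le c\theta^i$ for $i\le l$, with a constant $\theta<1$.

(a) Comparison with a stable constant-gain observer gives $P_s\preceq cI$ for all $s$. Apply the argument above to the window $[0,t]$, with $l=t$.

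(b) For $t\le N$, use (a). Let $t\ge m$. By observability and \eqref{e:z}, there are fixed weights $\alpha_0,\dots,\alpha_{n-1}$ with $z_{n-1}=0$. Padded with zeros, they have a cost that depends neither on the prior nor on the length of the window. Hence $\Pi_s\preceq cI$ once $n$ measurements have been processed, and we may take $l=m-n$. Since $E_i$ is nonincreasing, $E_i\le c\theta^{-n}\theta^{\min(i,m)}$ for all $i$. We use the larger of the two values of $\theta$.
\end{proof}

For the next lemma, put
\[
a_t=|\tilde e_t|^2,\qquad\sigma_t=\tr\Sigma_t,\qquad
\eta_t=\sum_{s=\max(\tau,1)}^t|w_{s-1}|^2+\sum_{s=\tau}^t|\varsigma_s|^2 ,
\]
where $\tau=\max(t-N,0)$.

\begin{lemma}\label{l:window}
Let $(A,C)$ be detectable, let Assumption~\ref{as:Q} hold, and let $N\ge n-1$.
\begin{enumerate}
\item[(a)] For $t\le N$,
\[
a_t\le c\theta^t|e_0^-|^2+c\eta_t,\qquad\sigma_t\le c+a_t/J_t,\qquad\sigma_t\le\tr S_t(0;\Sigma_0^-).
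\]
\item[(b)] For $t\ge m$,
\[
a_t\le c\theta^m(a_{t-m}+\sigma_{t-m}J_t)+c\eta_t,\qquad \sigma_t\le c+c\theta^m\sigma_{t-m}+a_t/J_t .
\]
\item[(c)] For all $t$, $J_{t+m}\le c(a_t+\eta_{t+m})$. For $t\ge n-1$, also $J_{t+m}\le c(J_t+\eta_t+\eta_{t+m})$.
\item[(d)] For $t\ge m$,
\[
|\tilde x_t-\hat x_t\kf|^2\le c\theta^m\big(|e_{t-m}|^2+|e\kf_{t-m}|^2+\sigma_{t-m}J_t\big).
\]
If $(A,C)$ is observable, the same bound holds with $\eta_t$ in place of $\sigma_{t-m}J_t$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Here $\tilde e_t=e\kf_t$ and $\tilde\Sigma_t=P_t$. The first two bounds follow from \eqref{e:path} and Lemmas~\ref{l:closed} and~\ref{l:decay}(a). The third holds because $\alpha=0$ is feasible.

(b) Let $O=\col(CA^{m-i})_{i=0}^N$ and $\mathbf y=\col(y_{t-i})_{i=0}^N$. Then $\nu=\mathbf y-O\hat x_{t-m}=Oe_{t-m}+\nu^0$, where $\nu^0$ is linear in the noises counted in $\eta_t$. The Kalman recursion started at time $t-m$ from a filtered pair $(x,\Sigma)$ returns
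\begin{equation}\label{e:batch}
A^mx+(A^m\Sigma O\T+B)(O\Sigma O\T+H^0)^{-1}(\mathbf y-Ox),
\end{equation}
where $B$ and $H^0\succ0$ do not depend on $(x,\Sigma)$. Put
\[
\Delta=\Sigma_{t-m}-P_{t-m}\succeq0,\qquad\bar H=OP_{t-m}O\T+H^0,\qquad g=\Delta O\T H^{-1}\nu .
\]
Since $H=\bar H+O\Delta O\T$, we have
\begin{equation}\label{e:g}
\nu-Og=\bar HH^{-1}\nu,\qquad |g|^2\le(\tr\Delta)\,\nu\T H^{-1}O\Delta O\T H^{-1}\nu\le\sigma_{t-m}J_t .
\end{equation}
The first identity shows that \eqref{e:batch} takes the same value at $(\hat x_{t-m}+g,P_{t-m})$ as at $(\hat x_{t-m},\Sigma_{t-m})$. So $\tilde x_t$ is obtained by running the gains of the KF from $\hat x_{t-m}+g$. Let $\Phi=z_N\T A$, where $z_N$ is the dual state of the KF at time $t$. By \eqref{e:path} and Lemma~\ref{l:decay}(a),
\begin{equation}\label{e:shift}
\tilde e_t=\Phi(e_{t-m}-g)+\xi,\qquad e_t\kf=\Phi e\kf_{t-m}+\xi,\qquad|z_N|^2\le c\theta^m,\qquad|\xi|^2\le c\eta_t,
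\end{equation}
with the same noise term $\xi$ in both identities. Together with $|e_{t-m}|^2\le a_{t-m}$, this gives the bound on $a_t$. Using the first $m$ weights of the KF in \eqref{e:square} gives $\tilde\Sigma_t\preceq P_t+\Phi\Delta\Phi\T$. The bound on $\sigma_t$ now follows from Lemma~\ref{l:closed}.

(c) We keep the notation of (b) and bound $J_t$, $t\ge m$, by quantities at time $t'=t-m$. For any vector $e$, the number $|Oe+\nu^0|^2_{\bar H^{-1}}$ is the sum of the normalized squared innovations obtained by running the gains of the KF from the error $e$ at time $t'$. The innovation covariances dominate $R$. By \eqref{e:path} and Lemma~\ref{l:decay}(a), the error of this filter after $j$ steps is at most $c\theta^{j/2}|e|$ plus a convolution of the noise magnitudes with $c\theta^{i/2}$. Young's inequality bounds the sum by $c(|e|^2+\eta_t)$. Since $O$ vanishes on $\U$,
\begin{equation}\label{e:innov}
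|Oe+\nu^0|^2_{\bar H^{-1}}\le c\big(\dist(e,\U)^2+\eta_t\big).
\end{equation}
As $H\succeq\bar H$, the choice $e=e_{t'}$ gives the first bound.

For the second bound, Lemmas~\ref{l:closed} and~\ref{l:ext} give
\[
H\succeq\bar H+\frac{O\delta_{t'}\delta_{t'}\T O\T}{J_{t'}},\qquad\nu=(O\tilde e_{t'}+\nu^0)-O\delta_{t'} .
\]
Insert these in $J_t=\max_v(2v\T\nu-v\T Hv)$, and maximize the terms containing $\delta_{t'}$ separately from the others. With \eqref{e:innov}, this yields
\[
J_t\le J_{t'}+|O\tilde e_{t'}+\nu^0|^2_{\bar H^{-1}}\le J_{t'}+c\big(\dist(\tilde e_{t'},\U)^2+\eta_t\big).
\]
Now subtract the trajectory of Lemma~\ref{l:ls} for the window at time $t'$ from the true trajectory. The difference solves \eqref{e:sys} with zero outputs, ends at $\tilde e_{t'}$, and has noises of total squared norm at most $c(J_{t'}+\eta_{t'})$. If $t'\ge n-1$, this window has at least $n$ outputs. By the definition of $n$, the last $n$ of them show that the squared distance of the difference from $\U$ at time $t'-n+1$ is at most $c(J_{t'}+\eta_{t'})$. Propagating for $n-1$ steps and using $A\U\subseteq\U$, we get $\dist(\tilde e_{t'},\U)^2\le c(J_{t'}+\eta_{t'})$, as required.

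(d) By \eqref{e:shift},
\[
|\tilde x_t-\hat x_t\kf|^2\le c\theta^m\big(|e_{t-m}|^2+|e\kf_{t-m}|^2+|Ag|^2\big),
\]
and \eqref{e:g} gives the first claim. Since $0\preceq\bar H^{1/2}H^{-1}\bar H^{1/2}\preceq I$, equations \eqref{e:g} and \eqref{e:innov} also give
\[
|Og|^2_{\bar H^{-1}}\le|\nu|^2_{\bar H^{-1}}\le c(|e_{t-m}|^2+\eta_t).
\]
The blocks of $Og$ that belong to the first $n$ times of the window are $CA^i(Ag)$, $0\le i<n$. The corresponding principal submatrix of $\bar H$ is at most $cI$, because $P_{t-m}\preceq cI$. Under observability, it follows that $|Ag|^2\le c|Og|^2_{\bar H^{-1}}$. This proves the second claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:fie}]
Write $e=e_0^-=e^o+e^u$ with $e^o\in\U^\perp$ and $e^u\in\U$. For the nominal system, the constraints in \eqref{e:cfie} read $x_j-z_j\T e\in\X$. By \eqref{e:z}, the error at time $t$ is
\begin{equation}\label{e:fieerr}
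z_{t|t}\T e=z_{t|t}\T e^o+A^te^u,
\end{equation}
where $z_{t|t}$ is the optimal terminal dual state. The last term decays exponentially by detectability, so we may assume $e^o\ne0$. Put $\gamma=|e|/|e^o|\ge1$.

\emph{Step 1: a feasible sequence of bounded cost.} We construct infinite weights with
\begin{equation}\label{e:goal}
z_j\T e=0\quad(j\ge n),\qquad\sum_{j\ge0}\big(|z_j|^2+|\alpha_j|^2\big)\le c\gamma^2 .
\end{equation}
A stabilizing constant feedback gives a solution $(\bar\alpha,\bar z)$ of \eqref{e:dual} with $|\bar\alpha_j|+|\bar z_j|\le c\rho^j$, where $0<\rho<1$. Put $r(\mu)=\sum_{j\ge0}\bar z_j\T e\,\mu^j$, and fix $1<\kappa_1<\kappa_2<1/\rho$.

The reachable subspace of $\zeta_j=A\T\zeta_{j-1}+C\T b_j$ is $\U^\perp$, and it is reached in $n$ steps. Let $v=e^o/|e^o|$. Steering from $\zeta_{-1}=0$ to $\zeta_{n-1}=v$ and then to $\zeta_{2n-1}=0$ gives a solution $(b_j,\zeta_j)_{j\in\mathbb Z}$ that is supported in $0\le j<2n$ and bounded by $c$.

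Let $p(\mu)=\sum_j(v\T\zeta_j)\mu^j$. Its coefficients are bounded by $c$ and one of them equals $1$, so $p$ belongs to a fixed compact set of nonzero polynomials. Each member of this set is bounded away from zero on some circle $|\mu|=\kappa$ with $\kappa\in[\kappa_1,\kappa_2]$, and the same circle serves for a neighborhood of that member. By compactness, there is $\kappa\in[\kappa_1,\kappa_2]$ with $|p|\ge1/c$ on $|\mu|=\kappa$, where $c$ does not depend on $e$.

The function $f=-r/(|e^o|p)$ is analytic near this circle. Its Laurent coefficients $f_j$ are real vectors, and Cauchy's estimate gives $|f_j|\le c\gamma\kappa^{-j}$ for all $j\in\mathbb Z$. Define
\[
z'_j=\sum_l\zeta_lf_{j-l}\T,\qquad\alpha'_j=\sum_lb_lf_{j-l}\T .
\]
Then $z'_j=A\T z'_{j-1}+C\T\alpha'_j$, and the columns of $z'_j$ lie in $\U^\perp$. For $j\ge0$,
\[
(z'_j)\T e=|e^o|\sum_l(v\T\zeta_l)f_{j-l}=-\bar z_j\T e,\qquad|z'_j|+|\alpha'_j|\le c\gamma\kappa_1^{-j}.
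\]
Replace $\alpha'_0,\dots,\alpha'_{n-1}$ by controls of norm at most $c\gamma$ that steer from zero at time $-1$ to $z'_{n-1}$. This leaves $z'_j$ unchanged for $j\ge n-1$. The weights $\bar\alpha+\alpha'$ satisfy \eqref{e:goal}.

\emph{Step 2: stability.} For $t\ge n$, the truncation of these weights is feasible because $x_j\in\X$. For $t<n$, the weights $\alpha=0$ are feasible and have cost at most $c$. The optimal cost is thus at most $c\gamma^2$ for every $t$. Since $\Sigma_0^-\succ0$, we get $|z_{t|t}|\le c\gamma$, and \eqref{e:fieerr} is bounded by $c|e|$.

\emph{Step 3: convergence.} Write the optimal cost as $F_t+V_t$, where $F_t=\tr(z_{t|t}\T\Sigma_0^-z_{t|t})$ and $V_t$ is the running cost. By Lemma~\ref{l:coercive}, the energies $E_0$ of the optimal weights are bounded uniformly in $t$. Every sequence of times tending to infinity therefore has a subsequence along which the optimal weights converge termwise. The limit $(\alpha^\infty,z^\infty)$ solves \eqref{e:dual} and is square summable. It satisfies the constraints for all $j\ge n$, since $\X$ is closed.

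Let $V_\infty$ be the total running cost of the limit. Fatou's lemma gives $\liminf V_t\ge V_\infty$ along the subsequence. The truncations of $\alpha^\infty$ are feasible and $z_t^\infty\to0$, so $\limsup(F_t+V_t)\le V_\infty$. Hence $F_t\to0$ along the subsequence. It follows that $z_{t|t}\to0$, and \eqref{e:fieerr} tends to zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:mhe}]
(i)$\Rightarrow$(iii). Let $N\ge n-1$. For the nominal system $\eta_t=0$. Define
\[
V_t=a_t+\sigma_tJ_{t+m}.
\]
For $t\ge m$, Lemma~\ref{l:window}(b) and both bounds of Lemma~\ref{l:window}(c) give
\[
\sigma_tJ_{t+m}\le cJ_{t+m}+c\Big(\theta^m\sigma_{t-m}+\frac{a_t}{J_t}\Big)J_t\le ca_t+c\theta^m\sigma_{t-m}J_t .
\]
Since $a_t\le c\theta^mV_{t-m}$, we obtain $V_t\le c_1\theta^mV_{t-m}$ for a constant $c_1$.

For $n-1\le t\le N$, the same computation with Lemma~\ref{l:window}(a) gives $V_t\le ca_t$. For $t<n-1$, we have $\sigma_t\le c$ and $J_{t+m}\le ca_t$, with the same conclusion. So $V_t\le c\theta^t|e_0^-|^2$ for $t\le N$.

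Fix $\lambda\in(\sqrt\theta,1)$, and choose $N_0\ge n-1$ such that $c_1\theta^m\le\lambda^{2m}$ for all $N\ge N_0$. Then $|e_t|^2\le V_t\le c\lambda^{2t}|e_0^-|^2$ for all $t$.

(iii)$\Rightarrow$(ii). For $\X=\R^d$, Lemma~\ref{l:closed} shows that CMHE is the KF.

(ii)$\Rightarrow$(i). Let $(\alpha_i,z_i)$ be the weights and dual states of the KF at time $t$. The nominal error is $z_t\T e_0^-$, so $|z_t|\le c\lambda^t$. On $\U$ we have $z_t\T=A^t$, which proves detectability.

Suppose that Assumption~\ref{as:Q} fails. Then $v\T A=\mu v\T$ and $Qv=0$ for some complex unit vector $v$ and some $|\mu|=1$. In the stochastic setting, $v\T(x_t-A^t\hat x_0^-)=\mu^tv\T e_0^-$. The orthogonality principle and \eqref{e:path} give
\[
P_tv=\EE\big[e_t\kf(x_t-A^t\hat x_0^-)\T\big]v=\mu^tz_t\T\Sigma_0^-v .
\]
Hence $\sum_i|\alpha_iv|^2\le c\,v^*P_tv\le c\lambda^t$. The functional $v\T$ vanishes on every generalized eigenspace of $A$ except that of $\mu$, so that eigenspace contains a vector $b$ with $v\T b\neq0$. By \eqref{e:z},
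\[
\mu^tv\T b=v\T z_t\T b-\sum_{i=0}^t(\alpha_iv)\T CA^{t-i}b .
\]
Since $|A^jb|$ grows at most polynomially in $j$, the right side tends to zero. The left side has constant nonzero modulus, which is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:robust}]
Fix $t$ and take the extended weights of Lemma~\ref{l:ext}. By Lemma~\ref{l:decay}(b),
\[
\sum_{j\ge1}|A\T z_{jm-1}|^2\le|A|^2E_{m-1}\le M\theta^m
\]
for an integer $M\ge1$ that does not depend on $t$, $N$, $\X$ or the data. So there is $j\le M$ with $|A\T z_{jm-1}|^2\le\theta^m$.

Put $\lambda=\theta^{1/(2M)}$. Then $\theta^{m/2}\le\lambda^{jm}$, and $\theta^{\min(i,m)/2}\le\lambda^i$ for $i\le Mm$. Let $\omega_s=|w_{s-1}|+|\varsigma_s|$, which vanishes for $s<0$. Equation \eqref{e:multi} and Lemmas~\ref{l:closed} and~\ref{l:decay}(b) give
\[
|e_t|\le|\tilde e_t|\le\lambda^{jm}|e_{t-jm}|+c_0\sum_{i=0}^{jm-1}\lambda^i\omega_{t-i}
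\]
for a constant $c_0$. Since $e_s=0$ for $s<0$, strong induction on $t$ yields $|e_t|\le c_0\sum_{i=0}^t\lambda^i\omega_{t-i}$. As $w_{-1}=e_0^-$, this is \eqref{e:rges}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:mse}]
Since $x_t\in\X$,
\[
\EE|x_t-\pi_\X(\hat x_t\kf)|^2\le\tr P_t-\EE\big[\dist(\hat x_t\kf,\X)^2\big]\le c .
\]
So \eqref{e:mse} follows from \eqref{e:close} by the Cauchy--Schwarz inequality. The projection is nonexpansive, and $\tilde x_t=\hat x_t\kf$ for $t\le N$. It therefore suffices to prove
\begin{equation}\label{e:suffices}
\EE|\tilde x_t-\hat x_t\kf|^2\le cm^2\theta^m\qquad(t\ge m),
\end{equation}
and to take any $\lambda\in(\sqrt\theta,1)$.

\emph{Case (a).} Theorem~\ref{t:robust} and Minkowski's inequality give $\EE|e_{t-m}|^2\le c$. Also $\EE|e\kf_{t-m}|^2\le c$ and $\EE\eta_t\le cm$. Lemma~\ref{l:window}(d) gives \eqref{e:suffices}.

\emph{Case (b).} We first show that $J_t$ is unlikely to be small. Let $N\ge d+6$ and $t\ge d+6$. Let $\sum_{j=0}^d\chi_j\mu^j$ be the monic characteristic polynomial of $A$, and put
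\[
r_s=\sum_{j=0}^d\chi_jy_{s-d+j}\quad(t-6\le s\le t),\qquad Y_t=\frac1{\max_s|r_s|^2}.
\]
By the Cayley--Hamilton theorem, $r_s$ equals $\varsigma_s$ plus a fixed linear function of $(w_l,\varsigma_l)$, $s-d\le l<s$. The same formula holds for the trajectory of Lemma~\ref{l:ls}, which has the same outputs. Hence $|r_s|^2\le cJ_t$.

Conditioning successively and using the bounded density of $\varsigma_s$, we get $\Pr(Y_t\ge b)\le cb^{-7/2}$ for $b\ge1$. Thus $J_t>0$ and $1/J_t\le cY_t$ almost surely, and $\EE Y_t^3\le c$. Put $h_t=1+\eta_t+\eta_{t+m}$. The sixth moments give $\EE h_t^3\le cm^3$, and H\"older's inequality gives
\begin{equation}\label{e:moment}
\EE\big[h_t^2(1+Y_t)\big]\le cm^2 .
\end{equation}

Now let $L_t=a_t+\sigma_t+\sigma_tJ_{t+m}$. For $t\ge m$, put $s_t=\theta^m\sigma_{t-m}$ and $b_t=\theta^m(a_{t-m}+\sigma_{t-m})$. For $d+6\le t\le N$, put $s_t=0$ and $b_t=|e_0^-|^2$. In both cases, $b_t$ is independent of $(h_t,Y_t)$. With $D_t=s_t+a_t/J_t$, parts (a) and (b) of Lemma~\ref{l:window} give
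\[
a_t\le c(s_tJ_t+b_t+\eta_t),\qquad\sigma_t\le c(1+D_t),\qquad D_t\le c(1+b_t)h_t(1+Y_t).
\]
Part (c) then gives
\[
\sigma_tJ_{t+m}\le c(a_t+\eta_{t+m})+cD_t(J_t+h_t)\le c\big(a_t+s_tJ_t+(1+D_t)h_t\big).
\]
Consequently,
\[
L_t\le cs_tJ_t+c(1+b_t)h_t^2(1+Y_t).
\]
Taking expectations and using \eqref{e:moment}, we obtain
\[
\EE L_t\le cm^2\quad(d+6\le t\le N),\qquad \EE L_t\le c_2m^2\big(1+\theta^m\EE L_{t-m}\big)\quad(t\ge m),
\]
for a constant $c_2$. For $t<d+6$ we have $\sigma_t\le c$, and Lemma~\ref{l:window}(a),(c) gives $\EE L_t\le cm$.

Choose $N_1\ge d+6$ such that $c_2m^2\theta^m\le\frac12$ for all $N\ge N_1$. Induction gives $\EE L_t\le cm^2$ for all $t$. Since $|e_{t-m}|^2+\sigma_{t-m}J_t\le L_{t-m}$, Lemma~\ref{l:window}(d) gives \eqref{e:suffices}.
\end{proof}

\end{document}
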